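# A short proof of approximate interpolation by neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Llanas and Sainz which bounds the distance between their explicit sigmoidal networks (ai-nets) and the exact interpolants with the same inner weights (ei-nets). It uses a single property of the neurons: each is monotone and makes almost all of its descent between two consecutive nodes. The existence of the ei-net and the distance bound then take one displayed formula each. The resulting constant is smaller than the original one and depends neither on the number of nodes nor on their spacing. The uniform approximation theorem and the multidimensional theorem also receive direct proofs.

*Keywords:* Neural networks; Approximate interpolation; Monotone activation functions; Uniform approximation

## 1. Introduction

Let $n\geqslant 1$ and consider the samples

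$$(\mathbf x_0,f_0),(\mathbf x_1,f_1),\ldots,(\mathbf x_n,f_n), \tag{1}$$

with distinct nodes $\mathbf x_i\in R^d$ and real values $f_i$. We want to reproduce them, exactly or with a small error, by a network

$$N(\mathbf x)=\sum_{j=0}^n c_j\,\sigma(\mathbf w_j\cdot\mathbf x+b_j).$$

Here $\mathbf w_j,b_j$ are the *inner weights* and $c_j$ the *outer weights*. Throughout the paper $\sigma:R\to R$ is nondecreasing, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. It need not be continuous.

The earlier work that concerns us falls into three groups.

- *Exact interpolation.* Under various hypotheses on the activation function, $n+1$ neurons suffice to interpolate (1). See Shrivastava and Dasgupta [11], Huang and Babri [8] and the survey of Pinkus [10].
- *Networks with explicit weights.* Uniform approximants built directly from samples appear in [3,4,5,6]. Their analysis compares the sigmoid with a step function, or forms a partition of unity from its translates.
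- *The distance between the two.* Llanas and Sainz [9] choose inner weights depending on a steepness parameter $A$, and compare the exact interpolant $N_e$ with the network $N_a$ whose outer weights are differences of the data. Cao, Lin and Xu [2] make a comparison of this kind in metric spaces, for bounded sigmoidal functions. We do not consider that setting.

Put

$$V\equiv\sum_{j=0}^{n-1}|f_j-f_{j+1}|+|f_n|.$$

The main theorem of Llanas and Sainz [9, Theorem 2, together with the existence statement in Theorem 1] says that, for $d=1$ and all sufficiently large $A$, the network $N_e$ exists and

$$|N_e(x,A)-N_a(x,A)|<\frac{2(n+1)\delta(A)}{1-2(n+1)\delta(A)}\,V\qquad(x_0\leqslant x\leqslant x_n). \tag{2}$$

The two networks and the function $\delta(A)$, which tends to zero, are defined in Sections 2 and 3. If $\delta(A)V=0$, the sign $<$ has to be read as $\leqslant$.

Their proof has three parts.

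- The entries of the interpolation matrix are listed case by case. Invertibility follows from a determinant identity and $n+1$ conditions of diagonal dominance for a differenced matrix.
- The original matrix is then treated as a perturbation of a triangular one. The inverse of the latter, five entrywise estimates and the perturbation theorem for linear systems lead to (2).
- For the logistic function, a further computation with geometric series removes the factor $n+1$, at the price of a dependence on the mesh ratio.

This suggests the following question.

**Problem.** *Can these three parts be replaced by one elementary argument?*

We show that they can. Taking differences of consecutive interpolation equations is already the device used for invertibility in [9]. Our observation is that the differenced equations express the outer weights of $N_a$ in terms of those of $N_e$, so that they give the distance bound as well. No determinant, inverse matrix or perturbation theorem is needed, and Sections 2 and 3 rely on no cited result.

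Section 2 proves the existence of $N_e$, and Section 3 proves a stronger form of (2). Sections 4 and 5 recover the remaining theorems of [9], on uniform approximation and on several variables. Section 6 summarizes the comparison.

## 2. Exact neural interpolants

Let $a=x_0<x_1<\cdots<x_n=b$, and fix $\alpha>0>\beta$ and $A>0$. Put $h_j\equiv x_{j+1}-x_j$ for $j<n$, and $h_n\equiv h_{n-1}$. The neurons of [9] are

$$\varphi_j(x)\equiv\sigma\left(\alpha A-(\alpha-\beta)A\,\frac{x-x_j}{h_j}\right)\qquad(j=0,\ldots,n). \tag{3}$$

Each $\varphi_j$ is nonincreasing and takes values in $[0,1]$. Moreover $\varphi_j(x_j)=\sigma(\alpha A)$ and, if $j<n$, $\varphi_j(x_{j+1})=\sigma(\beta A)$.

A network $\sum_j c_j\varphi_j$ is an *ei-net*, written $N_e(x,A)$, if

$$\sum_{j=0}^n c_j\varphi_j(x_i)=f_i\qquad(i=0,\ldots,n). \tag{4}$$

We shall use the quantities

$$\eta=\eta(A)\equiv1-\sigma(\alpha A)+\sigma(\beta A),\qquad \delta=\delta(A)\equiv\max\{1-\sigma(\alpha A),\,\sigma(\beta A)\}.$$

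They satisfy $\delta\leqslant\eta\leqslant2\delta$ and tend to $0$ as $A\to\infty$.

With the conventions $f_{n+1}\equiv0$ and $\varphi_j(x_{n+1})\equiv0$, define the descent of neuron $j$ after node $i$ by

$$p_{ij}\equiv\varphi_j(x_i)-\varphi_j(x_{i+1})\geqslant0\qquad(i,j=0,\ldots,n).$$

Subtracting consecutive equations in (4) gives

$$f_i-f_{i+1}=\sum_{j=0}^n p_{ij}c_j\qquad(i=0,\ldots,n). \tag{5}$$

**Lemma 1.** *For every $j$,*

$$\sum_{i\neq j}p_{ij}\leqslant1-p_{jj}\leqslant\eta.$$

**Proof.** The sum $\sum_i p_{ij}$ telescopes to $\varphi_j(x_0)\leqslant1$, and $p_{jj}\geqslant\sigma(\alpha A)-\sigma(\beta A)=1-\eta$. □

**Theorem 1.** *If $\eta<\frac12$, in particular if $A$ is large enough, then (4) has a unique solution for any data, and*

$$\sum_{j=0}^n|c_j|\leqslant\frac{V}{1-2\eta}. \tag{6}$$

**Proof.** By (5), the triangle inequality and Lemma 1, every solution satisfies

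$$V=\sum_i\Big|\sum_j p_{ij}c_j\Big|\geqslant\sum_j\Big(p_{jj}-\sum_{i\neq j}p_{ij}\Big)|c_j|\geqslant(1-2\eta)\sum_j|c_j|.$$

For zero data this forces all $c_j$ to vanish. Hence the square system (4) is uniquely solvable. □

This computation is the classical estimate for diagonally dominant systems, due to Ahlberg and Nilson [1] and Varah [12].

For the logistic function $s(t)=1/(1+\mathrm e^{-t})$ we recover [9, Corollary 1].

**Corollary 1.** *If $\sigma=s$ and $\mathrm e^{\alpha A}(1-\mathrm e^{\beta A})>1+3\mathrm e^{\beta A}$, then (4) is uniquely solvable.*

**Proof.** With $u=\mathrm e^{\alpha A}$ and $v=\mathrm e^{\beta A}$ we have $\eta=\frac1{1+u}+\frac v{1+v}$. On clearing denominators, $\eta<\frac12$ becomes $u(1-v)>1+3v$. □

## 3. Approximate neural interpolants in one dimension

The *ai-net* of the data [9, Eq. (13)] is

$$N_a(x,A)\equiv\sum_{i=0}^n(f_i-f_{i+1})\,\varphi_i(x). \tag{7}$$

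**Theorem 2.** *If $\eta<\frac12$, then*

$$|N_e(x,A)-N_a(x,A)|\leqslant\frac{\eta}{1-2\eta}\,V\qquad\textit{for all }x\in R. \tag{8}$$

**Proof.** Substituting (5) into (7) gives

$$N_e(x,A)-N_a(x,A)=\sum_j c_j\Big[(1-p_{jj})\varphi_j(x)-\sum_{i\neq j}p_{ij}\varphi_i(x)\Big].$$

Since $0\leqslant\varphi_i\leqslant1$, Lemma 1 shows that each bracket is a difference of two numbers in $[0,\eta]$. Its absolute value is therefore at most $\eta$, and (6) completes the proof. □

**Corollary 2.** *Let $\sigma=s$ and $\gamma\equiv\min(\alpha,-\beta)$. If $A>(\ln4)/\gamma$, then*

$$|N_e(x,A)-N_a(x,A)|\leqslant\frac{2\mathrm e^{-\gamma A}}{1-4\mathrm e^{-\gamma A}}\,V\qquad\textit{for all }x\in R.$$

**Proof.** From $1-s(t)=s(-t)$ and $s(t)<\mathrm e^t$ we get $\delta<\mathrm e^{-\gamma A}$. Hence $\eta<2\mathrm e^{-\gamma A}<\frac12$, and (8) applies. □

**Notes**

1. *Theorem 2 contains (2).* For all large $A$ we have $2(n+1)\delta<1$. As $\eta\leqslant2\delta\leqslant(n+1)\delta$, it follows that $\eta<\frac12$ and

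$$\frac{\eta}{1-2\eta}\,V\leqslant\frac{(n+1)\delta}{1-2(n+1)\delta}\,V.$$

This is half the right-hand side of (2). So (2) holds strictly if $\delta V>0$, and both of its sides vanish if $\delta V=0$.

2. The bound in [9, Corollary 2] is $4\mathrm e^{-\gamma A}V/(1-\mathrm e^{-(\alpha-\beta)rA}-4\mathrm e^{-\gamma A})$, where $r=\min h_j/\max h_j$. Whenever its denominator is positive, Corollary 2 applies and gives at most half of it.

3. The order of (8) cannot be improved. The data $(1,\ldots,1)$ and $(1,0,\ldots,0)$ both have $V=1$. Their ai-nets are $\varphi_n$ and $\varphi_0$, with errors $1-\sigma(\alpha A)$ at $x_n$ and $\sigma(\beta A)$ at $x_1$, respectively. Thus no constant smaller than $\delta$ is possible in (8), and $\delta\geqslant\eta/2$.

## 4. Uniform approximation with ai-nets

Let $f$ be continuous on $[a,b]$, with maximum norm $\|f\|$ and modulus of continuity $\omega(f,h)\equiv\sup_{|x-y|\leqslant h}|f(x)-f(y)|$. In this section

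$$h=\frac{b-a}{n},\qquad x_j=a+jh,\qquad f_j=f(x_j)\qquad(j=0,\ldots,n).$$

Lemma 8 and Theorem 3 of [9] give uniform approximation for the logistic function and a suitable choice of $A=A(n)$. The familiar argument by a partition of unity (compare [5]) removes both restrictions, and needs neither derivatives nor an intermediate Lipschitz function.

**Theorem 3.** *For all $A>0$ and $x\in[a,b]$,*

$$|f(x)-N_a(x,A)|\leqslant\omega(f,h)+2\eta(A)\|f\|.$$

*Consequently $N_a(\cdot,A(n))\to f$ uniformly on $[a,b]$ for every sequence $A(n)\to\infty$.*

**Proof.** Set $\varphi_{-1}\equiv0$, $\varphi_{n+1}\equiv1$ and $\lambda_j\equiv\varphi_j(x)-\varphi_{j-1}(x)$ for $j=0,\ldots,n+1$. All the $h_j$ are equal, so (3) shows that $\lambda_j\geqslant0$. Also $\sum_j\lambda_j=1$, and summation by parts in (7) gives

$$f(x)-N_a(x,A)=\sum_{j=0}^{n+1}\lambda_j\,(f(x)-f_j).$$

Choose $k<n$ with $x\in[x_k,x_{k+1}]$. Then

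$$\lambda_k+\lambda_{k+1}=\varphi_{k+1}(x)-\varphi_{k-1}(x)\geqslant\sigma(\alpha A)-\sigma(\beta A)=1-\eta.$$

The terms $j=k,k+1$ contribute at most $\omega(f,h)$ in absolute value. The others have total weight at most $\eta$ and contribute at most $2\eta\|f\|$. The last assertion follows from the uniform continuity of $f$. □

The standard reduction to one variable [3,7,10] now gives [9, Corollary 3].

**Corollary 3.** *Every continuous function on $[0,1]^d$ is a uniform limit of networks $\sum_j c_j\sigma(\mathbf w_j\cdot\mathbf x+b_j)$.*

**Proof.** The linear span of the functions $\mathrm e^{\mathbf m\cdot\mathbf x}$, $\mathbf m\in Z^d$, is an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem it is dense in $C([0,1]^d)$. For each $\mathbf m$, apply Theorem 3 to $\mathrm e^t$ on an interval containing all the values of $\mathbf m\cdot\mathbf x$, and substitute $t=\mathbf m\cdot\mathbf x$. □

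## 5. Approximate neural interpolants in several dimensions

We return to the samples (1) and project them onto a line, as in [8,9,11]. Take any $\mathbf w$ outside the finitely many hyperplanes $\mathbf w\cdot(\mathbf x_i-\mathbf x_j)=0$, $i\neq j$. Number the samples so that the values $t_i\equiv\mathbf w\cdot\mathbf x_i$ increase.

Let $\varphi_j$, $V$, $N_a$ and $N_e$ refer to the unidimensional data $(t_i,f_i)$, and define

$$N_a(\mathbf x,\mathbf w,A)\equiv N_a(\mathbf w\cdot\mathbf x,A),\qquad N_e(\mathbf x,\mathbf w,A)\equiv N_e(\mathbf w\cdot\mathbf x,A).$$

If $\eta<\frac12$, Theorems 1 and 2 show that the second network exists, that it interpolates (1), and that (8) holds on all of $R^d$. At the nodes, the usual comparison with step functions (compare [4,6]) gives a better bound without reference to $N_e$.

**Theorem 4.** *For every $A>0$,*

$$|f_i-N_a(\mathbf x_i,\mathbf w,A)|\leqslant\delta(A)\,V\qquad(i=0,\ldots,n).$$

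**Proof.** Since $f_i=\sum_{j=i}^n(f_j-f_{j+1})$,

$$f_i-N_a(\mathbf x_i,\mathbf w,A)=\sum_{j=i}^n(f_j-f_{j+1})(1-\varphi_j(t_i))-\sum_{j=0}^{i-1}(f_j-f_{j+1})\varphi_j(t_i).$$

By monotonicity, $0\leqslant1-\varphi_j(t_i)\leqslant1-\sigma(\alpha A)$ for $j\geqslant i$, and $0\leqslant\varphi_j(t_i)\leqslant\sigma(\beta A)$ for $j<i$. Both bounds are at most $\delta$. □

For the logistic function we saw that $\delta<\mathrm e^{-\gamma A}$, which gives the following.

**Corollary 4.** *If $\sigma=s$, then $|f_i-N_a(\mathbf x_i,\mathbf w,A)|\leqslant\mathrm e^{-\gamma A}V$ for all $A>0$ and $i=0,\ldots,n$.*

Theorem 4 and Corollary 4 of [9] bound the same error, for large $A$, by the larger expressions in (2) and Note 2, so both follow. By Note 3, the constant $\delta(A)$ in Theorem 4 is optimal.

## 6. Conclusions

The main theorem of Llanas and Sainz follows from the differenced equations (5) and the telescoping sum in Lemma 1. The networks and the hypotheses are exactly theirs.

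The proof is shorter because it uses monotonicity to bound the total descent of a neuron outside its own interval. The proof in [9] bounds the deviation of the neuron at each node separately and adds up $n+1$ such bounds. Avoiding that sum removes the factor $n+1$ from (2) for every nondecreasing sigmoidal function, so the logistic case needs no separate argument.
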